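# The exact price of Gaussian noise in NCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise contrastive estimation (NCE) fits an unnormalized density by training a classifier to tell data from artificial noise. Lee, Pabbaraju, Sevekari and Risteski exhibited a product distribution on $\mathbb R^d$ for which moment-matched Gaussian noise gives asymptotic mean-squared error $\exp(\Omega(d))/n$. Their bound leaves the rate undetermined, and it applies only in the limit $n\to\infty$.

We determine the sample complexity up to a constant factor. To reach accuracy $\varepsilon$, NCE needs $\Theta(d^{3/2}e^{\mathsf Dd}/\varepsilon^2)$ samples, where $\mathsf D$ is the Chernoff information between one coordinate of the data and one coordinate of the noise. This holds for their example and for the product of $d$ copies of any bounded, positive, non-Gaussian density of finite variance. It follows from matching finite-sample bounds, of which the lower bound is valid at every sample size. We also compute the leading constant of the asymptotic error. Finally, we show that the asymptotic error stays exponential for every Gaussian noise, and for mixtures of subexponentially many Gaussian autoregressive models.

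## 1 Introduction

NCE (Gutmann and Hyvärinen, 2012) estimates an energy-based model without evaluating its partition function. One draws samples from a known noise distribution $Q$ and fits the model by logistic regression of data against noise. The method deteriorates when $Q$ is far from the data distribution $P_*$. Rhodes et al. (2020) documented this in experiments, and Liu et al. (2022) proved its consequences for optimization.

Lee et al. (2023) showed that matching the first two moments with a Gaussian does not prevent the problem. For a product of quartic densities, they proved that the limiting covariance of the estimator has trace $\exp(\Omega(d))$. They gave no upper bound. Moreover, a covariance obtained by sending $n\to\infty$ at fixed $d$ need not describe any particular sample size. In Appendix B we give noise distributions with exponentially large limiting variance for which $O(d\log d)$ samples recover the natural parameters accurately. A lower bound on sample complexity therefore needs its own argument.

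Several works address neighboring questions. Chehab et al. (2023) prove exponential asymptotic error for estimating a normalizing constant. Choi et al. (2021) observe that samples from two distant univariate Gaussians remain separated until the sample is exponentially large. Ryu et al. (2025) give finite-sample upper bounds for regularized NCE in bounded exponential families. Chardon et al. (2024) obtain sharp guarantees for logistic regression with Gaussian and other regular designs. The closest finite-sample work is by Micaletto (2026). It treats the case where the normalizing constant is the only parameter, and shows that the error is governed by the number of samples in the overlap of the two distributions.

In this paper we give matching upper and lower bounds for the full $d$-dimensional problem. The lower bound holds at the given $P_*$, with no supremum over data distributions. It also covers the range where the overlap contains fewer samples than there are parameters, so that the usual quadratic approximation of the loss is unavailable.

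## 2 Overview of Results

Let $\hat p,\hat q$ be positive densities on $\mathbb R$. The data and noise distributions are $P_*=\hat p^{\otimes d}$ and $Q=\hat q^{\otimes d}$, with densities $p_*$ and $q$. For a statistic $t:\mathbb R\to\mathbb R$, put $T(x)=(t(x_1),\dots,t(x_d))$ and $\tilde T=(T,1)$. The model is
$$p_\theta(x)=\exp(\theta\cdot\tilde T(x))\prod_{j}h(x_j),\qquad \theta\in\mathbb R^{d+1},$$
and $p_*=p_{\theta_*}$. We write $\theta-\theta_*=(\delta,\zeta)$. Here $\delta\in\mathbb R^d$ is the error in the natural parameters and $\zeta$ is the error in the normalizing coordinate.

**Definition 1 (NCE loss).** Let $z_1,\dots,z_{n+m}$ be independent. Of these, $n$ are drawn from $P_*$ and have label $\chi_i=1$, and $m$ are drawn from $Q$ and have label $\chi_i=-1$. With $\nu=m/n$ and $\phi(u)=\log(1+e^{-u})$, the loss is
$$L(\theta)=\sum_i\phi\Big(\chi_i\log\frac{p_\theta(z_i)}{\nu q(z_i)}\Big).$$
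We denote a minimizer by $\hat\theta=\theta_*+(\hat\delta,\hat\zeta)$, and set $\|\hat\delta\|=\infty$ if there is none.

For $m=n$ this is $2n$ times the empirical loss of Lee et al. Let $\lambda=\log(\hat p/\hat q)$. We assume that, for some $a>0$:

- **(A1)** $\mathbb E_{\hat p}e^{a|t|}<\infty$.
- **(A2)** The functions $1,t,\lambda$ are linearly independent modulo null sets.
- **(A3)** $\mathbb E_{\hat q}e^{-at}<\infty$ and $\mathbb E_{\hat p}t<\mathbb E_{\hat q}t\le\infty$.

These conditions are automatic for moment-matched Gaussian noise in the following setting.

**Example 1.** Let $\hat p=e^{-V}$ be any bounded, positive, non-Gaussian density with mean $0$ and variance $1$. Take $\hat q=\mathcal N(0,1)$, $h=1$, and $t=V$ or an increasing affine function of $V$. Condition (A1) holds because $V$ is bounded below and $\int\sqrt{\hat p}<\infty$, the latter by Cauchy–Schwarz with weight $1+x^2$. Condition (A2) says that $\hat p$ is not a centered Gaussian. Condition (A3) holds because matching moments gives
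$$\mathbb E_{\hat q}V-\mathbb E_{\hat p}V=\mathrm{KL}(\hat p\|\hat q)+\mathrm{KL}(\hat q\|\hat p)>0.$$
The distribution of Lee et al. is the case $t(x)=x^4$.

Define
$$\Lambda(s)=\log\int\hat p^{\,s}\hat q^{\,1-s},\qquad \pi_s=e^{-\Lambda(s)}\hat p^{\,s}\hat q^{\,1-s}.$$
The function $\Lambda$ is continuous on $[0,1]$, vanishes at both endpoints, and is smooth and strictly convex in between. Let $s_*$ be its minimizer. Then $\mathsf D=-\Lambda(s_*)>0$ is the *Chernoff information*. Our main result says that NCE behaves as if its sample size were
$$N=\frac1{\sqrt d}\min_{0\le s\le1}n^sm^{1-s}e^{d\Lambda(s)}.$$

**Theorem 1 (Finite-sample error).** *Assume (A1)–(A3). There is $\rho_0>0$ such that for every $\beta\in(0,1)$ there are $c,C,d_0>0$ with the following property. For all $d\ge d_0$ and all $n,m\ge1$ with $|\log\nu|\le\rho_0d$, with probability at least $1-\beta$:*

*(a) every minimizer satisfies $\|\hat\theta-\theta_*\|^2\ge\|\hat\delta\|^2\ge c\min\{1,d/N\}$;*

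*(b) if $N\ge Cd$, there is a unique minimizer, and $\|\hat\delta\|^2\le Cd/N$.*

When $m=n$ we have $N=ne^{-\mathsf Dd}/\sqrt d$, which gives the following.

**Corollary 1 (Sample complexity).** *Assume (A1)–(A3), let $m=n$, and fix $\beta\in(0,1)$. There are $\varepsilon_0,c,C>0$ such that, for all large $d$ and all $0<\varepsilon\le\varepsilon_0$,*
$$\Pr(\|\hat\delta\|\le\varepsilon)\ \begin{cases}\le\beta&\text{if } n\le c\,d^{3/2}e^{\mathsf Dd}/\varepsilon^2,\\ \ge1-\beta&\text{if } n\ge C\,d^{3/2}e^{\mathsf Dd}/\varepsilon^2.\end{cases}$$

We next turn to the quantity bounded by Lee et al. For fixed $d$ and $\nu$, the limiting covariance of $\sqrt n(\hat\theta-\theta_*)$ is
$$\Sigma=I^{-1}-(1+\nu^{-1})e_{d+1}e_{d+1}^\top,\qquad I=\int\frac{\nu p_*q}{p_*+\nu q}\,\tilde T\tilde T^\top \tag{1}$$
(Gutmann and Hyvärinen, 2012, Theorem 3; Uehara et al., 2018, Section 4.1). The asymptotic mean-squared error is $\operatorname{Tr}\Sigma/n$.

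**Theorem 2 (Exact asymptotic error).** *Assume (A1) and (A2), and fix $\nu$. Then $\operatorname{Tr}\Sigma=\Theta(d^{3/2}e^{\mathsf Dd})$ as $d\to\infty$. If, in addition, no nonzero linear combination of $\lambda$ and $t$ has a lattice distribution, then*
$$\operatorname{Tr}\Sigma=(1+o(1))\sqrt{\frac2\pi}\;\frac{\sigma_\lambda\sin(\pi s_*)}{\nu^{1-s_*}}\Big(\frac1{\sigma_t^2}+\frac{\bar t^{\,2}}{\tau^2}\Big)\,d^{3/2}e^{\mathsf Dd}.$$
*Here $\bar t=\mathbb Et$, $\sigma_t^2=\operatorname{Var}t$, $\sigma_\lambda^2=\operatorname{Var}\lambda$ and $\tau^2=\sigma_t^2-\operatorname{Cov}(t,\lambda)^2/\sigma_\lambda^2$, all computed under $\pi_{s_*}$.*

The additional condition holds in the quartic example, where each such combination is a nonconstant polynomial. For that example, the argument of Lee et al. gives the exponent $-\frac12\Lambda(\frac12)$. The true exponent $\mathsf D$ is at least twice as large.

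Our last result drops the requirement that the noise be a product or match any moments. Call a density on $\mathbb R^d$ *conditionally Gaussian* if, in some ordering of the coordinates, each coordinate is a nondegenerate Gaussian given the earlier ones. The conditional means and variances may be arbitrary measurable functions, such as neural networks. Every nondegenerate Gaussian on $\mathbb R^d$ is of this form. Let $\mathsf g_{\mu,\sigma}$ be the density of $\mathcal N(\mu,\sigma^2)$, and set
$$\Gamma(s)=-\log\sup_{\mu,\sigma}\int\hat p^{\,s}\mathsf g_{\mu,\sigma}^{1-s}.$$

**Theorem 3 (Beyond moment matching).** *Let $\hat p$ and $t$ be as in Example 1. Then $\Gamma(1/2)>0$, and the following hold.*

*(a) For each $s\in(0,1)$ there is $c>0$ such that, for all $d$ and $\nu$ and every noise that is a mixture of $K$ conditionally Gaussian densities,*
$$\Sigma_{jj}\ge c\,K^{-s}\nu^{s-1}e^{\Gamma(s)d}\qquad\text{for every }j\le d.$$

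*(b) If $\hat p$ is even and log-concave, then $\Gamma$ attains a maximum $\Gamma_*$ on $(0,1)$. For some $\sigma_*$, the noise $\mathcal N(0,\sigma_*^2I_d)$ with $\nu=1$ gives $\operatorname{Tr}\Sigma=\Theta(d^{3/2}e^{\Gamma_*d})$.*

Since $\nu^{1-s}\le1+\nu$, no division of the sample budget between data and noise avoids the bound in (a). In case (b), which includes the quartic example, the infimum of $(1+\nu)\operatorname{Tr}\Sigma$ over all Gaussians and all $\nu$ lies between $c\,de^{\Gamma_*d}$ and $Cd^{3/2}e^{\Gamma_*d}$. Mixing $e^{o(d)}$ conditionally Gaussian densities does not improve the exponent.

## 3 Finite-sample error: Proof of Theorem 1

In Section 3.1 we describe the samples near the decision boundary by exponential tilting, in the manner of Bahadur and Ranga Rao (1960). Section 3.2 proves the upper bound with the small-ball method (Koltchinskii and Mendelson, 2015).

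Both lower bounds construct a parameter whose loss is smaller than that of any accurate parameter. We fit this competitor to a selected part of the sample, which leaves the remaining points conditionally independent of it. When $N$ is at least of order $d$, the competitor is a gradient step (Section 3.3). When $N$ is smaller, it interpolates the worst-classified points (Section 3.4).

Throughout, $d$ is large. The constants $c,C$ depend only on $\hat p,\hat q,t$, and subscripts show any further dependence. We call an event *likely* if it has probability at least $1-\beta$ for large $d$, uniformly in the $n,m$ under consideration. We intersect a bounded number of likely events and rescale $\beta$ at the end.

### 3.1 Samples near the decision boundary

By (A1) and (A3), the function $u\mapsto\mathbb E_{\hat p}e^{ut}\,\mathbb E_{\hat q}e^{-ut}$ has negative right derivative at $0$, possibly $-\infty$. Fix $a_0,\rho>0$ with
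$$\mathbb E_{\hat p}e^{a_0t}\,\mathbb E_{\hat q}e^{-a_0t}=e^{-2\rho}.\tag{2}$$
Choose $0<s_1<s_*<s_2<1$ with $\Lambda(s_1),\Lambda(s_2)\ge-\rho/8$, and set
$$J=[s_1,s_2],\qquad \gamma=\min\{s_1,1-s_2\},\qquad \rho_0=\min\{\rho/2,\,-\Lambda'(s_1),\,\Lambda'(s_2)\}.$$

Let $\ell=\log(p_*/\nu q)$, and let $U_i=\chi_i\ell(z_i)$ be the *margin* of $z_i$ at $\theta_*$. Put $\mu_+=nP_*$, $\mu_-=mQ$, $\Pi_s=\pi_s^{\otimes d}$ and $M(s)=n^sm^{1-s}e^{d\Lambda(s)}$. For every $s$,
$$d\mu_+=M(s)e^{(1-s)\ell}\,d\Pi_s,\qquad d\mu_-=M(s)e^{-s\ell}\,d\Pi_s.\tag{3}$$
The mean of $\ell$ under $\Pi_s$ is $\bar\ell(s)=d\Lambda'(s)-\log\nu=(\log M)'(s)$. Hence the minimizer $s_0$ of $M$ lies in $J$, with $\bar\ell(s_0)=0$ and $M(s_0)=N\sqrt d$. Evaluating $M$ at $0$ and $1$ gives
$$N\le\min\{n,m\}/\sqrt d.\tag{4}$$

For a given $s$, define the centered variables
$$X=\ell-\bar\ell(s),\qquad Y=T-(\mathbb E_{\pi_s}t)\mathbf 1,\qquad S=\mathbf 1\cdot Y/\sqrt d,\qquad Z=(Y,1).$$
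For $f\ge0$, let $\|f\|_*=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}f$. The next two lemmas are proved in Appendix A. They need only (A1) and (A2), and hold for any compact $J\subset(0,1)$.

**Lemma 1.** *There are $W\ge1$ and $r_0\in(0,1]$ such that the following hold under $\Pi_s$, uniformly in $s\in J$.*

1. $\Pr(|X|\le W)\ge d^{-1/2}$.
2. $\mathbb E[f(X)e^{|v\cdot Z|}]\le C\|f\|_*d^{-1/2}$ *for* $\|v\|\le r_0$. *Consequently* $\mathbb E[f(X)|v\cdot Z|^k]\le C_k\|f\|_*\|v\|^kd^{-1/2}$ *for all* $v$.
3. $\mathbb E[f(X)\mid x_1,\dots,x_{\lfloor d/2\rfloor}]\le C\|f\|_*d^{-1/2}$.
4. $\Pr(|X|\le W,\ S\in[u,u+r])\le C(r+d^{-1/2})d^{-1/2}$ *for all* $u\in\mathbb R$ *and* $r\ge0$.

Write $\psi(u)=\min\{|u|,1\}$.

**Lemma 2.** *Under $\Pi_s(\,\cdot\mid|X|\le W)$, with $s\in J$, every unit vector $v$ satisfies $\mathbb E(v\cdot Z)^2\ge c$ and $\mathbb E\psi(v\cdot Z)\ge c$.*

We also need a standard uniform deviation bound.

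**Lemma 3.** *Let $\xi_1,\dots,\xi_k$ be independent random vectors with $\mathbb E\|\xi_i\|^2\le B$, and let*
$$\Delta_r=\sup_{\|v\|\le r}\Big|\sum_i\big(\psi(v\cdot\xi_i)-\mathbb E\psi(v\cdot\xi_i)\big)\Big|.$$
*Then $\mathbb E\Delta_r\le4r\sqrt{kB}$ and $\Pr(\Delta_r\ge4r\sqrt{kB}+u)\le e^{-2u^2/k}$ for $u\ge0$.*

*Proof.* Symmetrization and contraction bound $\mathbb E\Delta_r$ by $4r\,\mathbb E\|\sum_i\pm\xi_i\|\le4r\sqrt{kB}$, where the signs are independent and uniform. The tail bound is the bounded differences inequality. See Boucheron et al. (2013) for these three tools. ∎

We will repeatedly condition on which sample points fall in a given set. After this conditioning the points remain independent, and their laws are restricted to the set or to its complement.

### 3.2 The upper bound

In this subsection and the next, take $s=s_0$, so that $X=\ell$. Use the coordinates $v=(\delta,b)$, where $b=\zeta+(\mathbb E_{\pi_s}t)\,\mathbf 1\cdot\delta$. The loss and its gradient at the truth become
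$$F(v)=\sum_i\phi(U_i+\chi_i\,v\cdot Z_i),\qquad G=\nabla F(0)=\sum_ig_i,\qquad g_i=\chi_i\phi'(U_i)Z_i.$$

Define the overlap measure $d\omega=N\sqrt d\,w(X)\,d\Pi_s$, where $w(u)=e^{(1-s)u}/(1+e^u)\le e^{-\gamma|u|}$. By (3),
$$d\omega=|\phi'(\ell)|\,d\mu_+=|\phi'(-\ell)|\,d\mu_-=\phi'(\ell)^2d\mu_++\phi'(-\ell)^2d\mu_-=\phi''(\ell)\,d(\mu_++\mu_-).\tag{5}$$
Lemma 1(2) gives
$$\int|v\cdot Z|^kd\omega\le C_kN\|v\|^k,\qquad\int\|Z\|^4d\omega\le CNd^2.\tag{6}$$

For a measurable set $A$, let $G_A=\sum_ig_i1_A(z_i)$. By (5) and (6), $\mathbb EG_A=0$ and $\|\operatorname{Cov}G_A\|_{\rm op}\le CN$. In particular, it is likely that
$$\|G\|\le C_\beta\sqrt{Nd},\qquad|G\cdot e_{d+1}|\le C_\beta\sqrt N.\tag{7}$$

Call $\mathcal S=\{|X|\le W\}$ the *slab*. By (3) and Lemma 1, $\mu_\pm(\mathcal S)$ lies between $cN$ and $CN$. If $N$ is at least a fixed multiple of $d$, it is therefore likely that each class has between $cN$ and $CN$ points in the slab. The law of a slab point has density between $e^{-2W}$ and $e^{2W}$ relative to $\Pi_s(\cdot\mid\mathcal S)$.

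**Proposition 1.** *There is $K_\beta$ such that, if $N\ge K_\beta d$, it is likely that $F$ has a unique minimizer $\hat v$ and $\|\hat v\|\le C_\beta\sqrt{d/N}$.*

*Proof.* Condition on slab membership, and let $k\ge cN$ be the number of slab points. By Lemmas 2 and 3, it is likely that every unit vector $v$ satisfies
$$\sum_{z_i\in\mathcal S}\psi(v\cdot Z_i)\ge ck-C_\beta\sqrt{kd}\ge ck/2,$$
provided $K_\beta$ is large. In particular the $Z_i$ span $\mathbb R^{d+1}$, so $F$ is strictly convex.

The remainder $\phi(u+y)-\phi(u)-\phi'(u)y$ is always nonnegative, and it is at least $c\psi(y)^2$ when $|u|\le W$. Also, $\psi(ry)\ge r\psi(y)$ for $0<r\le1$. By Cauchy–Schwarz and (7), for such $r$ and every unit $v$,
$$F(rv)-F(0)\ge-r\|G\|+cr^2\sum_{z_i\in\mathcal S}\psi(v\cdot Z_i)^2\ge-C_\beta r\sqrt{Nd}+c'r^2N.$$
This is positive at $r=C'_\beta\sqrt{d/N}$, which is at most $1$ for large $K_\beta$. By convexity, the minimum is attained inside the ball of that radius. ∎

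### 3.3 The lower bound above the threshold

**Proposition 2.** *Fix $\kappa>0$. If $N\ge\kappa d$, it is likely that every minimizer satisfies $\|\hat\delta\|^2\ge\min\{1,c_{\beta,\kappa}\,d/N\}$.*

*Proof.* We show that the loss can be lowered by a multiple of $d$, and that an accurate minimizer could not achieve this.

*Step 1: the slab gradient is a descent direction.* Fix a set $A$, and put $\bar g_i=g_i1_A(z_i)-\mathbb E[g_i1_A(z_i)]$, so that $G_A=\sum_i\bar g_i$. By (4)–(6),
$$\mathbb E\|G_A\|^2=\int_A\|Z\|^2d\omega-\Big(\frac1n+\frac1m\Big)\Big\|\int_AZ\,d\omega\Big\|^2=\int_A\|Z\|^2d\omega+O(N).$$
The variance of $\sum_i\|\bar g_i\|^2$ is at most $C\int\|Z\|^4d\omega\le CNd^2$. The cross terms have mean zero and satisfy
$$\mathbb E\Big(\sum_{i\ne j}\bar g_i\cdot\bar g_j\Big)^2\le2\operatorname{Tr}\big[(\operatorname{Cov}G_A)^2\big]\le CN^2d.$$
Thus $\big(\|G_A\|^2-\int_A\|Z\|^2d\omega\big)/(Nd)$ has second moment $O(1/N+1/d)$.

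Apply this with $A=\mathbb R^d$, $\mathcal S$ and $\mathcal S^c$. We have $2G\cdot G_{\mathcal S}=\|G\|^2+\|G_{\mathcal S}\|^2-\|G_{\mathcal S^c}\|^2$, and $\int_{\mathcal S}\|Z\|^2d\omega\ge cNd$ by Lemma 2. So it is likely that
$$G\cdot G_{\mathcal S}\ge cNd,\qquad\|G_{\mathcal S}\|^2\le CNd.\tag{8}$$

*Step 2: a step in that direction lowers the loss.* Let $v'=-\eta G_{\mathcal S}/N$, where $\eta>0$ is small enough that (8) forces $\|v'\|\le r_0/2$. We bound the remainder $F(v')-F(0)-G\cdot v'$ in two parts.

Since $\phi''\le1/4$, the slab points contribute at most $\frac{\eta^2}{8N^2}\sum_{z_i\in\mathcal S}(G_{\mathcal S}\cdot Z_i)^2$. In the $i$th term, split $G_{\mathcal S}$ into its $i$th summand and the rest. The summand has norm at most $\|Z_i\|$. The rest is independent of $z_i$ and has expected squared norm at most $CNd$. Lemma 1(2) then gives
$$\mathbb E\sum_{z_i\in\mathcal S}(G_{\mathcal S}\cdot Z_i)^2\le C(Nd^2+N^2d)\le C_\kappa N^2d.$$

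For the other points, use the self-concordance bound $\phi''(u+y)\le\phi''(u)e^{|y|}$ (Bach, 2010). Condition on slab membership and on the slab points, which fixes $v'$. By (4), a sample point lies in $\mathcal S$ with probability at most $1/2$. By (5), Cauchy–Schwarz and Lemma 1(2), the conditional expectation of the remaining contribution is at most
$$\int(v'\cdot Z)^2e^{|v'\cdot Z|}\,d\omega\le CN\|v'\|^2\le C\eta^2d$$
whenever the second bound in (8) holds.

By Markov's inequality, it is likely that $F(v')-F(0)\le-c\eta d+C_{\beta,\kappa}\eta^2d$. Fixing $\eta$ small gives
$$\inf F\le F(0)-c_{\beta,\kappa}\,d.\tag{9}$$

*Step 3: the intercept is small.* Let $(\hat\delta,\hat b)$ be a minimizer with $\|\hat\delta\|\le1$. We claim that $|\hat b|\le C_{\beta,\kappa}\sqrt{d/N}$ on a likely event. For $N\ge K_\beta d$ this is Proposition 1.

Suppose that $\kappa d\le N\le K_\beta d$. By (3) and Lemma 1(2),
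$$\mathbb EF(0)=N\sqrt d\;\mathbb E_{\Pi_s}\big[\phi(X)e^{(1-s)X}+\phi(-X)e^{-sX}\big]\le CN.$$
Let $k_\pm$ be the number of slab points in class $\pm$, and let $y_\pm$ be the sum of their vectors $Y_i$. Lemma 1(2) gives $\mathbb E\|y_\pm\|^2\le C(N^2+Nd)$. Since $\phi(u)\ge\max\{0,-u\}$,
$$F(0)\ge F(\hat\delta,\hat b)\ge-k_\pm W-\|y_\pm\|\mp k_\pm\hat b.$$
It is likely that $k_\pm\ge cN$ and that $F(0),\|y_\pm\|\le C_{\beta,\kappa}N$. Using both signs gives $|\hat b|\le C_{\beta,\kappa}$. The claim follows because $d/N\ge1/K_\beta$.

*Step 4: conclusion.* Convexity, (7) and (9) now yield
$$c_{\beta,\kappa}d\le F(0)-F(\hat\delta,\hat b)\le\|G\|\|\hat\delta\|+|G\cdot e_{d+1}||\hat b|\le C_\beta\sqrt{Nd}\,\|\hat\delta\|+C_{\beta,\kappa}\sqrt d.$$
For large $d$ this proves the proposition. ∎

### 3.4 The lower bound below the threshold

**Proposition 3.** *There are $\kappa,r>0$, depending on $\beta$, with the following property. If $N\le\kappa d$ and $nm>e^{\rho d}$, it is likely that no minimizer has $\|\hat\delta\|\le r$.*

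*Proof.* The slab $\mathcal S$ may now be empty, so we work with the points of smallest margin in each class. We will choose constants in this order: a large $H\ge W$, a small $\kappa$, and a small $r\le r_0/2$. Put $k=\kappa d$.

*Step 1: one tilt for each class.* The hypotheses give $n,m\ge e^{\rho d/4}$. Consider the continuous functions
$$M(s)e^{(1-s)\bar\ell(s)}=n\,e^{d[\Lambda(s)+(1-s)\Lambda'(s)]},\qquad M(s)e^{-s\bar\ell(s)}=m\,e^{d[\Lambda(s)-s\Lambda'(s)]}.$$
Both equal $N\sqrt d\le k\sqrt d$ at $s_0$. The first is at least $e^{\rho d/8}$ at $s_2$, and the second is at least $e^{\rho d/8}$ at $s_1$. They therefore take the value $k\sqrt d$ at some $s_+\in[s_0,s_2]$ and $s_-\in[s_1,s_0]$, respectively.

Put $u_\pm=\pm\bar\ell(s_\pm)\ge0$. For points of class $\pm$, define $X,Y,S$ using $s_\pm$, and let $R=\pm X=U-u_\pm$. Then (3) reads
$$d\mu_\pm=k\sqrt d\,e^{\gamma_\pm R}\,d\Pi_{s_\pm},\tag{10}$$
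where $\gamma_+=1-s_+$ and $\gamma_-=s_-$ both lie in $[\gamma,1-\gamma]$. The loss is
$$L(\delta,\zeta)=\sum_i\phi(R_i+\chi_i\,\delta\cdot Y_i+B_{\chi_i}),\qquad B_\pm=u_\pm\pm\big(\zeta+(\mathbb E_{\pi_{s_\pm}}t)\,\mathbf 1\cdot\delta\big).$$
The offsets $B_\pm$ depend on the parameter only through $\zeta$ and $\mathbf 1\cdot\delta$.

*Step 2: a small $\delta$ leaves many small margins.* Let $k_\pm$ count the points of class $\pm$ with $|R_i|\le W$. By (10) and Lemma 1(1), it is likely that $k_\pm\ge2c_0k$, where $c_0=e^{-W}/4$. Given which points these are, Lemma 1 shows that each satisfies $\mathbb E(\delta\cdot Y_i)^2\le C\|\delta\|^2$. Summing over them and using Lemma 3, it is likely that
$$\sup_{\|\delta\|\le r}\sum_i\psi(\delta\cdot Y_i)\le Crk_\pm+C_\beta r\sqrt{k_\pm d}\le k_\pm/2,$$
once $r$ is small in terms of $\beta$ and $\kappa$. So for each such $\delta$, at least half of these points have $|\delta\cdot Y_i|\le1$. As $\phi$ is decreasing,
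$$L(\delta,\zeta)\ge c_0k\sum_\pm\phi(B_\pm+W+1)\qquad\text{for all }\|\delta\|\le r,\ \zeta\in\mathbb R.\tag{11}$$

*Step 3: raising all the small margins at once.* Call $z_i$ a *core* point if $R_i\le H$, and let $k'$ be the number of core points. By (10), Lemma 1(2) and Markov's inequality, it is likely that
$$k'+\sum_{\rm core}(H-R_i)^2\le C_\beta e^H\kappa d.\tag{12}$$
Let $d'=\lfloor d/4\rfloor$. Form the $k'\times d'$ matrix, with rows indexed by core points,
$$A_{ij}=\chi_i\big(t(z_{i,2j-1})-t(z_{i,2j})\big).$$
We claim that, for small $\kappa$, it is likely that $\|A^\top y\|\ge c\sqrt d$ for all unit $y\in\mathbb R^{k'}$.

Condition on core membership, with $k'\le C_\beta e^H\kappa d$. First suppose that the core points had the unconditioned laws $\Pi_{s_\pm}$. The entries of $A$ would then be independent and symmetric, with variances at least $c$ and fourth moments at most $C$. The Paley–Zygmund inequality gives $\mathbb E\psi(y\cdot A_{\cdot j})\ge c_1$ for each unit $y$. Apply Lemma 3 to the $d'$ columns, with $B=Ck'$. When $k'/d$ is small, it gives
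$$\inf_{\|y\|=1}\sum_j\psi(y\cdot A_{\cdot j})\ge c_1d'/2$$
outside an event of probability $e^{-c_1^2d'/8}$. By Cauchy–Schwarz, this inequality implies the claimed bound.

Now return to the true conditional laws. The matrix $A$ involves only the first $\lfloor d/2\rfloor$ coordinates of each point. We have $\mu_\pm(R\le H)\ge e^{-W}k$. By (10) and Lemma 1(3), these coordinates of a core point therefore have density at most $Ce^H$ relative to their law under $\Pi_{s_\pm}$. The true failure probability is thus at most $(Ce^H)^{k'}e^{-c_1^2d'/8}$. This tends to zero if $\kappa$ is small in terms of $H$ and $\beta$, which proves the claim.

Let $\xi$ be the minimum-norm solution of $A\xi=(H-R_i)_{i\in{\rm core}}$, and put $\delta'=\sum_j\xi_j(e_{2j-1}-e_{2j})$. By (12), after decreasing $\kappa$ if necessary,
$$\mathbf 1\cdot\delta'=0,\qquad\|\delta'\|\le C_\beta\sqrt{e^H\kappa}\le r_0/2,\qquad R_i+\chi_i\,\delta'\cdot Y_i=H\ \text{ on the core}.\tag{13}$$

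*Step 4: the loss of the competitor.* Consider
$$E=\sum_i\exp\big(-R_i-\chi_i\,\delta'\cdot Y_i+r_0|S_i|/2\big).$$
By (13), the core contributes $e^{-H}\sum_{\rm core}e^{r_0|S_i|/2}$. By (10) and Lemma 1(2), this quantity has expectation at most $Cke^{-H}e^{(1-\gamma)H}=Cke^{-\gamma H}$.

For the other points, condition on core membership and on the core points, which fixes $\delta'$. A sample point is in the core with probability at most $Cke^H/\min\{n,m\}\le1/2$. Bound $e^{r_0|S|/2}$ by $e^{r_0S/2}+e^{-r_0S/2}$. Lemma 1(2) applies to the vectors $\delta'\pm r_0\mathbf 1/(2\sqrt d)$, which have norm at most $r_0$. The conditional expectation of the remaining contribution is therefore at most
$$Ck\sum_\pm\sum_{j\ge H-1}e^{-(1-\gamma_\pm)j}\le Cke^{-\gamma H}.$$

It is thus likely that $E\le\eta k$ with $\eta=C_\beta e^{-\gamma H}$, where $C_\beta$ does not depend on $H$ or $\kappa$. Choose $H$ so that $\eta<c_0e^{-W-1}/2$. Since $\phi(u)\le e^{-u}$,
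$$L(\delta'+\alpha\mathbf 1/\sqrt d,\ \zeta)\le\eta k\max_\pm e^{-B_\pm}\qquad\text{for all }|\alpha|\le r_0/2,\ \zeta\in\mathbb R.\tag{14}$$

*Step 5: comparison.* Suppose that $(\hat\delta,\hat\zeta)$ is a minimizer with $\|\hat\delta\|\le r$, and call its offsets $\hat B_\pm$. First use (14) with $\alpha=\zeta=0$, where $B_\pm=u_\pm\ge0$. Together with (11), this gives $\phi(\hat B_\pm+W+1)\le\eta/c_0<\log2$. Hence $\hat B_\pm+W+1>0$.

Next use (14) with $\alpha=\mathbf 1\cdot\hat\delta/\sqrt d$ and $\zeta=\hat\zeta$. This parameter also has offsets $\hat B_\pm$. Since $\phi(u)\ge e^{-u}/2$ for $u\ge0$, we obtain
$$\frac{c_0e^{-W-1}}2\,k\sum_\pm e^{-\hat B_\pm}\le L(\hat\delta,\hat\zeta)\le\eta k\max_\pm e^{-\hat B_\pm}.$$
This contradicts the choice of $\eta$. ∎

### 3.5 Putting things together

Part (b) is Proposition 1. For part (a), first suppose that $nm\le e^{\rho d}$. By (2) and Markov's inequality, a given data point $z$ and noise point $z'$ satisfy $\mathbf 1\cdot T(z)\ge\mathbf 1\cdot T(z')$ with probability at most $e^{-2\rho d}$. With probability at least $1-e^{-\rho d}$, a threshold on $\mathbf 1\cdot T$ therefore separates the two classes strictly. In that case the positive function $L$ has infimum zero, so it has no minimizer.

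If $nm>e^{\rho d}$, take $\kappa$ from Proposition 3. That proposition covers $N\le\kappa d$, and Proposition 2 covers $N\ge\kappa d$. This proves Theorem 1. ∎

## 4 Exact asymptotic error: Proof of Theorem 2

We express $I$ in centered coordinates and then evaluate it with a local limit theorem.

Take $s=s_*$, so that $X=\sum_j\lambda(x_j)$. Put $f(u)=w(u-\log\nu)$, where $w(u)=e^{(1-s)u}/(1+e^u)$ as before. Let $B$ be the linear map $(\delta,b)\mapsto(\delta,\,b-\bar t\,\mathbf 1\cdot\delta)$. Then $B^\top\tilde T=Z$, and (3) gives
$$I^{-1}=\nu^{s-1}\sqrt d\,e^{\mathsf Dd}\,B\Omega^{-1}B^\top,\qquad\Omega=\sqrt d\;\mathbb E_{\Pi_s}[f(X)ZZ^\top].\tag{15}$$
By Lemmas 1 and 2, the eigenvalues of $\Omega$ lie in $[c_\nu,C_\nu]$. Also $\operatorname{Tr}BB^\top=d+1+\bar t^{\,2}d$. With (1), this proves $\operatorname{Tr}\Sigma=\Theta(d^{3/2}e^{\mathsf Dd})$.

For the constant we use the theorem of Stone (1965). Consider i.i.d. centered vectors in $\mathbb R^2$ with finite nonsingular covariance, whose characteristic function has modulus less than one away from the origin. The sum of $d$ such vectors lies in $y+[0,r)^2$ with probability $r^2d^{-1}(\varphi(y/\sqrt d)+o(1))$, uniformly in $y$ for each fixed $r>0$. Here $\varphi$ is the centered Gaussian density with the same covariance.

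Apply this to $(X,\sqrt d\,S)$, and sum over squares along the second coordinate. It follows that $\sqrt d$ times the law of $(X,S)$ converges vaguely to
$$\frac{du}{\sigma_\lambda\sqrt{2\pi}}\otimes\mathcal N(0,\tau^2).$$
Lemma 1(2) controls the tails in both variables uniformly in $d$, so the integrals of $f(X)S^j$ converge for $j=0,1,2$. Since $\int f=\pi/\sin(\pi s)$,
$$\sqrt d\;\mathbb E\left[f(X)\begin{pmatrix}S^2&S\\S&1\end{pmatrix}\right]\longrightarrow a_*\begin{pmatrix}\tau^2&0\\0&1\end{pmatrix},\qquad a_*=\frac{\sqrt{\pi/2}}{\sigma_\lambda\sin(\pi s)}.$$
The left side is the block of $\Omega$ on the span of $(\mathbf 1/\sqrt d,0)$ and $e_{d+1}$.

By permutation symmetry, the orthogonal complement of this span is an eigenspace of $\Omega$, with eigenvalue
$$\frac{\sqrt d}{d-1}\,\mathbb E\big[f(X)(\|Y\|^2-S^2)\big].$$
Cauchy–Schwarz gives $\mathbb E\big[f(X)\,|\|Y\|^2-d\sigma_t^2|\big]=O(d^{-1/4}d^{1/2})$, so this eigenvalue tends to $a_*\sigma_t^2$.

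The first $d$ diagonal entries of $B\Omega^{-1}B^\top$ therefore sum to $d/(a_*\sigma_t^2)+o(d)$. The last diagonal entry is $\bar t^{\,2}d/(a_*\tau^2)+o(d)$. Substituting into (15) and (1) completes the proof. ∎

## 5 Beyond moment matching: Proof of Theorem 3

The lower bound comes from integrating out one coordinate at a time. For the upper bound, we find a Gaussian whose Chernoff information equals $\max_s\Gamma(s)$ and apply Theorem 2.

### 5.1 Bounding the information in one coordinate

If $\Gamma(1/2)$ were zero, some sequence of Gaussians would converge to $\hat p$ in Hellinger distance. A weak limit of Gaussians is a Gaussian or a point mass, so this is impossible.

Let $q=\sum_{k\le K}w_kq_k$, with each $q_k$ conditionally Gaussian. We have $uv/(u+v)\le u^sv^{1-s}$ for $u,v>0$, and $u\mapsto u^{1-s}$ is subadditive. Hence
$$I_{jj}\le\nu^{1-s}\sum_kw_k^{1-s}\int t(x_j)^2\,p_*^{\,s}q_k^{1-s}.$$
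Integrate in the reverse of the ordering that belongs to $q_k$. Whatever the values of the earlier coordinates, each coordinate other than $j$ contributes a factor of at most $e^{-\Gamma(s)}$. By Hölder's inequality, coordinate $j$ contributes at most $(\mathbb E_{\hat p}|t|^{2/s})^s$. Since $\sum_kw_k^{1-s}\le K^s$,
$$I_{jj}\le C_s\,\nu^{1-s}K^se^{-\Gamma(s)d}.$$
By (1), $\Sigma_{jj}=(I^{-1})_{jj}\ge1/I_{jj}$ for $j\le d$. This proves (a).

### 5.2 Constructing the best Gaussian

Let $\hat p=e^{-V}$ be even and log-concave. Set
$$\Psi(s,\sigma)=\log\int\hat p^{\,s}\mathsf g_{0,\sigma}^{1-s},\qquad\mathsf D(\sigma)=-\min_s\Psi(s,\sigma).$$
The function $\Psi$ is smooth on $(0,1)\times(0,\infty)$, and $\partial_s^2\Psi>0$ because $\hat p$ is not Gaussian. So the minimizing $s$ is interior and depends smoothly on $\sigma$. Moreover $e^{\Psi(1/2,\sigma)}\le C\min\{\sigma^{1/2},\sigma^{-1/2}\}$, so $\mathsf D(\sigma)$ attains its minimum at some $\sigma_*$. Let $\bar s$ minimize $\Psi(\cdot,\sigma_*)$. Differentiating $\mathsf D$ at $\sigma_*$ gives $\partial_\sigma\Psi(\bar s,\sigma_*)=0$.

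We now use twice the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. First, $\mu\mapsto\int\hat p^{\,s}\mathsf g_{\mu,\sigma}^{1-s}$ is even and log-concave, so it is largest at $\mu=0$. Second, substitute $x=e^u$, a device used for unconditional measures by Cordero-Erausquin et al. (2004):
$$e^{\Psi(s,\sigma)}=C_s\int_{\mathbb R}\exp\Big(u-sV(e^u)-(1-s)\big(\log\sigma+\tfrac12e^{2(u-\log\sigma)}\big)\Big)du.$$
Since $V$ is convex and nondecreasing on $[0,\infty)$, the integrand is jointly log-concave in $(u,\log\sigma)$. Hence $\Psi$ is concave in $\log\sigma$.

It follows that $(0,\sigma_*)$ attains the supremum defining $\Gamma(\bar s)$, so $\Gamma(\bar s)=\mathsf D(\sigma_*)$. For every $s$ we have $\Gamma(s)\le-\Psi(s,\sigma_*)\le\mathsf D(\sigma_*)$. Thus $\Gamma_*=\mathsf D(\sigma_*)$. Conditions (A1) and (A2) hold for $\hat q=\mathsf g_{0,\sigma_*}$, and Theorem 2 gives (b). ∎

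## 6 Conclusion

For product distributions, NCE with equal sample sizes behaves as if only a fraction $e^{-\mathsf Dd}/\sqrt d$ of its samples were available. This determines its sample complexity up to a constant factor. Its asymptotic error remains exponential under the best Gaussian noise and under mixtures of subexponentially many conditionally Gaussian densities.

Theorem 1 is restricted to product noise and to ratios $|\log\nu|\le\rho_0d$. Theorem 3 removes both restrictions for the asymptotic error, but leaves a gap of $\sqrt d$ for the best Gaussian. Appendix B shows that a finite-sample version of Theorem 3 would have to limit how the noise depends on $\theta_*$. Finding such a version, and treating data with dependent coordinates, remain open.

## References

- F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4, 2010.
- R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.* 31, 1960.
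- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.
- O. Chehab, A. Hyvärinen and A. Risteski. Provable benefits of annealing for estimating normalizing constants. *NeurIPS*, 2023.
- K. Choi, M. Liao and S. Ermon. Featurized density ratio estimation. arXiv:2107.02212, 2021.
- D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214, 2004.
- C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 1968.
- M. Gutmann and A. Hyvärinen. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR* 13, 2012.
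- V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.
- H. Lee, C. Pabbaraju, A. Sevekari and A. Risteski. Pitfalls of Gaussians as a noise distribution in NCE. *ICLR*, 2023. arXiv:2210.00189.
- B. Liu, E. Rosenfeld, P. Ravikumar and A. Risteski. Analyzing and improving the optimization landscape of noise-contrastive estimation. *ICLR*, 2022.
- G. Micaletto. Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403, 2026.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
- B. Rhodes, K. Xu and M. Gutmann. Telescoping density-ratio estimation. *NeurIPS*, 2020.
- J. J. Ryu, A. Shah and G. Wornell. A unified view on learning unnormalized distributions via noise-contrastive estimation. *ICML*, 2025.
- C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* 36, 1965.
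- M. Uehara, T. Matsuda and F. Komaki. Analysis of noise contrastive estimation from the perspective of asymptotic variance. arXiv:1808.07983, 2018.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Hölder's inequality gives
$$\int\hat p^{\,s'}\hat q^{\,1-s'}e^{b|t|}\le\big(\mathbb E_{\hat p}e^{b|t|/s'}\big)^{s'}.$$
Use this with $s'=s\pm b$. By (A1), for some small $b\in(0,1)$ the expectation $\mathbb E_{\pi_s}e^{b(|t|+|\lambda|)}$ is bounded uniformly on $J$.

Put $r_0=b/2$, and consider the laws $\pi_{s,u}\propto\pi_se^{ut}$ for $(s,u)$ in the compact set $J\times[-r_0,r_0]$. Under these laws, each moment of $(\lambda,t)$ is bounded and continuous in $(s,u)$. The covariance matrix is positive definite by (A2), hence uniformly so.

Now take a sum of between $d/2$ and $d$ independent values of $\lambda$, each drawn under one of these laws. By the Berry–Esseen theorem, its distribution function is within $C/\sqrt d$ of that of the Gaussian with the same mean and variance. This variance lies in $[cd,Cd]$. Therefore
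$$\text{the sum lies in any given unit interval with probability at most }C/\sqrt d.\tag{16}$$
For the same reason, $\Pi_s(|X|\le W)\ge(cW-C)/\sqrt d$ when $d\ge W^2$. Taking $W$ large proves part 1. Applying (16) to the last $\lceil d/2\rceil$ coordinates proves part 3.

For part 2, change the law of coordinate $j$ to $\pi_{s,v_j}$. The normalizing factor is
$$\mathbb Ee^{v\cdot Z}=e^{v_{d+1}}\prod_{j\le d}\mathbb E_{\pi_s}e^{v_j(t-\mathbb E_{\pi_s}t)}\le e^{r_0+C\|v\|^2}\le C.$$
By (16), $\mathbb E[f(X)e^{v\cdot Z}]\le C\|f\|_*/\sqrt d$. Adding the same bound for $-v$ proves the first assertion. The moment bounds follow by rescaling $v$ to have norm $r_0$.

For part 4 we use Esseen's concentration inequality (Esseen, 1968). For any $r_1>0$, a random vector $\xi\in\mathbb R^2$ lies in a given unit square with probability at most
$$C_{r_1}\int_{\|y\|\le r_1}|\mathbb Ee^{iy\cdot\xi}|\,dy.$$
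For small $r_1$, the moment bounds above show that the characteristic function of $(\lambda,t)$ has modulus at most $e^{-c\|y\|^2}$ on this ball, uniformly in $s\in J$. So $(X,\sqrt d\,S)$ lies in any unit square with probability at most $C/d$. The event in part 4 is covered by $C(1+r\sqrt d)$ unit squares. ∎

**Proof of Lemma 2.** All expectations are conditional on $|X|\le W$ unless stated otherwise. By permutation symmetry, $\mathbb EZZ^\top$ splits into two blocks.

On $\{(\delta,0):\mathbf 1\cdot\delta=0\}$, it acts as the scalar $\mathbb E[\|Y\|^2-S^2]/(d-1)$. Lemma 1 gives $\mathbb ES^2\le C$. The unconditional variance of $\|Y\|^2$ is at most $Cd$, and the conditioning event has probability at least $d^{-1/2}$. By Cauchy–Schwarz, $\mathbb E\|Y\|^2=d\operatorname{Var}_{\pi_s}t+O(d^{3/4})$. The scalar is therefore at least $c$.

On the orthogonal complement, it is the second moment matrix of $(S,1)$. This matrix has trace at most $C$ and determinant $\operatorname{Var}S$. By parts 1 and 4 of Lemma 1, every interval of some fixed positive length contains $S$ with probability at most $1/2$. Hence $\operatorname{Var}S\ge c$, and both eigenvalues are bounded below.

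This proves $\mathbb E(v\cdot Z)^2\ge c$ for unit $v$. Lemma 1 also gives $\mathbb E(v\cdot Z)^4\le C$. The Paley–Zygmund inequality then yields $\mathbb E\psi(v\cdot Z)\ge c$. ∎

## B Asymptotic variance does not imply sample complexity

Take the quartic example, with $\hat p\propto e^{-ax^4}$ and $t(x)=x^4$, and the noise
$$Q_R=\frac1{d+1}\Big(\mathcal N(0,e^{-2aR/d}I_d)+\sum_{j=1}^d\mathcal N(R^{1/4}e_j,I_d)\Big).$$
For $\nu=1$, Theorem 3 gives $\Sigma_{jj}\ge e^{\Omega(d)}$ for all $j\le d$, uniformly in $R$. However, this noise encodes the value of $a$, and NCE can recover that value from very few samples.

**Proposition 4.** *For fixed $d,n,m$ and every $\varepsilon>0$,*
$$\liminf_{R\to\infty}\Pr(\|\hat\delta\|\le\varepsilon)\ge1-(d+1)e^{-m/(d+1)}.$$

*Proof.* Use the same data, component labels and standard Gaussian vectors for all $R$. With at least the stated probability, every component is sampled and no data coordinate is zero. Fix such an outcome and let $R\to\infty$.

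A point from the central component has $T=o(1)$. A point from component $j$ has $T_j=R+o(R)$, and its other coordinates of $T$ are $O(1)$. Direct substitution gives $\ell=-aR+o(R)$ at every noise point, and $\ell\ge-O(1)$ at every data point.

For large $R$, the vector $T$ of a data point lies in the interior of the convex hull of the vectors $T$ of the noise points. Hence $L$ tends to infinity along every ray, and a minimizer exists. At $(\delta,\zeta)=(0,aR/2)$ all margins tend to infinity, so $\min L\to0$. Thus all margins $\hat U_i$ at the minimizer tend to infinity, and the weights $|\phi'(\hat U_i)|$ equal $(1+o(1))e^{-\hat U_i}$.

Stationarity says that the weighted averages of $T$ over the data and over the noise agree. Each coordinate of the data average stays between two positive constants. Since $T\ge0$, each noncentral component carries a fraction $O(1/R)$ of the noise weight. The components other than $j$ then contribute $o(1)$ to coordinate $j$, so component $j$ carries a fraction $\Theta(1/R)$.

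Compare the log-weight of the heaviest point of component $j$ with that of the heaviest central point. This gives
$$R\hat\delta_j+o(R)(1+\|\hat\delta\|)=-\log R+O(1).$$
Hence $\hat\delta_j=o(1+\|\hat\delta\|)$ for every $j$, and so $\hat\delta\to0$. Fatou's lemma finishes the proof. ∎
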